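# HOW MANY ROUNDS OF CONDITIONAL SCREENING DO HIGH-DIMENSIONAL COX MODELS NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable that marginal screening misses can become visible after conditioning on other variables, so screening is usually iterated. We determine how many rounds this takes in a Cox model with $n$ subjects and $p\ge n^2$ covariates. The coefficient vector has bounded $l_1$-norm, its nonzero entries are at least of order $n^{-\theta}$, and only a minimum eigenvalue condition is imposed. With error-free conditional utilities, the best deterministic procedure needs order $n^{\theta}$ rounds, even if it may condition on $n$ variables at a time. The best randomized procedure needs order
$$\min\{n^{\theta},\ n^{\theta/3}(\log p/\log n)^{2/3}\}$$
rounds. Both orders are exact up to constants, and both upper bounds also hold for the sample partial likelihood. The bound previously established for the Chebyshev greedy algorithm (CGA) in this model is of order $n^{2\theta}$. The optimal procedure is a randomized CGA that draws extra variables according to their accumulated scores.

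*Key words and phrases:* Chebyshev greedy algorithm, conditional screening, lower bound, randomization, sure screening.

## 1. Introduction

Genomic studies of survival often record far more biomarkers than patients. A common strategy is to fit only small models, and to scan the full list of biomarkers for variables worth adding. When the list is very long, the number of scans governs the cost of the analysis.

Sure independence screening (SIS) uses a single scan (Fan and Lv (2008)), and misses variables whose effects cancel marginally. Conditional SIS scans after adjusting for a set $\mathcal C$ of variables (Barut, Fan and Verhasselt (2016); Hong, Kang and Li (2018)). Iterative SIS (ISIS) and forward regression (FR) update $\mathcal C$ repeatedly (Fan, Feng and Wu (2010); Hong, Zheng and Li (2019)). Lin, Cheng and Ing (2023), hereafter LCI, study the CGA and a greedier variant (gCGA) in the Cox model. Without any maximum eigenvalue condition, they prove that these algorithms include all relevant variables within $O(n^{2\theta})$ rounds. There are $O(n^\theta)$ such variables.

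LCI motivate their work with three relevant covariates, $Z_1=W_1-W_2-W_3$, $Z_2=W_2-W_3$ and $Z_3=2W_3$, where the $W_j$ are independent and the coefficients are equal. The first scan reveals $Z_1$, the second reveals $Z_3$, and only the third reveals $Z_2$. This example raises a question: *under their conditions, for how many rounds can a signal stay hidden from the best screening procedure?*

A procedure that adds one variable per round needs as many rounds as there are relevant variables. The answer is less clear when many variables can be added at once. For linear models, Cheng et al. (2015) and Zhang, Jiang and Lan (2018) bound the number of rounds of batch FR and of ISIS, respectively, but their bounds involve maximum eigenvalues. We know of no lower bound that covers all iterated screening procedures.

We find that the answer depends on whether the procedure may randomize. Write $\ell_n=\log p/\log n$.

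| Procedure | Order of the number of rounds |
|---|---|
| CGA, gCGA and FR, as bounded by LCI | at most $n^{2\theta}$ |
| Best deterministic procedure | exactly $n^{\theta}$ |
| Best randomized procedure | exactly $\min\{n^\theta,(n^{\theta}\ell_n^2)^{1/3}\}$ |

Thus, in the worst case, large batches do not help a deterministic procedure, and the CGA is already optimal in that class. When $p$ is polynomial in $n$, a randomized CGA (rCGA) needs only the cube root of this number of rounds, and still retains only $O(n^\theta)$ variables. The lower bounds come from a long version of LCI's example, with decoy variables attached to every link. They concern procedures that receive error-free scans, as defined in Section 3.2.

Cube-root complexities are known in convex optimization. Carmon et al. (2021) minimize the maximum of $N$ convex functions to accuracy $\epsilon$ in $(\log N/\epsilon)^{2/3}$ passes, up to further logarithmic factors. They sample from exponential weights between passes, and prove a lower bound of order $\epsilon^{-2/3}$. Karmarkar, O'Carroll and Sidford (2026) attain the same exponent deterministically for matrix games. Ouyang (2026) obtains error $O(K^{-3})$ after $K$ steps for convex quadratics on the $l_1$-ball; see also Bullins et al. (2026) and Loginov et al. (2026). These papers do not restrict the algorithm to small fitted models. Under that restriction, we obtain the exact dependence on $p$ and show that randomization is necessary.

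Several of our tools are borrowed. Alternating between a weighted sample and a reweighting scan is due to Clarkson (1995), and the potential argument for the weights follows Freund and Schapire (1997). Lower bounds built from chains are classical (Nesterov (2004)). Hiding a set among geometrically larger decoy sets is familiar from Balkanski and Singer (2018).

Section 2 introduces the rCGA and gives its convergence rate. Section 3 presents the upper and lower bounds for sure screening, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows.

We use the following notation. The $l_q$-norm is $\|\cdot\|_q$, the cardinality of $J$ is $|J|$, and $x_+=\max(x,0)$. We write $A\succeq B$ if $A-B$ is positive semidefinite. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$, and may change between appearances.

## 2. A Randomized CGA for High-Dimensional Cox Models

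### 2.1. Preliminaries

Let the failure time $T$ have hazard $\lambda_0(t)\exp(Z'\beta^*)$ given $Z\in\mathbb R^p$, and put $\mathcal N=\operatorname{supp}(\beta^*)$. Censoring is independent of $T$ given $Z$. We observe $n$ independent copies of $(X,\delta,Z)$, where $X$ is the follow-up time and $\delta$ indicates a failure.

Let $N(t)=1\{X\le t,\delta=1\}$ and $Y(t)=1\{X\ge t\}$, and let $E_n$ denote the sample average. Put $S^{(0)}(\beta,t)=E_n\{Y(t)e^{Z'\beta}\}$ and $s^{(0)}(\beta,t)=E\{Y(t)e^{Z'\beta}\}$. The negative log-partial likelihood on $[0,\tau]$ and its population version are
$$
\begin{aligned}
l_n(\beta)&=-E_n\{N(\tau)Z'\beta\}+\int_0^\tau\log S^{(0)}(\beta,t)\,dE_nN(t),\\
l(\beta)&=-E\{N(\tau)Z'\beta\}+\int_0^\tau\log s^{(0)}(\beta,t)\,dEN(t).
\end{aligned}
$$
As usual, $\nabla l(\beta^*)=0$.

Following LCI, we take the parameter space to be $\mathcal B=\{\beta:\|\beta\|_1\le b_0\}$. Let $\hat\beta_J$ and $\beta_J$ minimize $l_n$ and $l$, respectively, over $\mathcal B_J=\{\beta\in\mathcal B:\operatorname{supp}(\beta)\subseteq J\}$. All ties are broken by a fixed rule. Define the *score* of variable $j$ given $J$ by
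$$
u_j(J)=\big(|\nabla_jl_n(\hat\beta_J)|-\sigma(J)\big)_+,\qquad \sigma(J)=\max_{i\in J}|\nabla_il_n(\hat\beta_J)|,
$$
with $\sigma(\emptyset)=0$. When $\hat\beta_J$ is interior to $\mathcal B$, the score is simply the absolute gradient. The CGA adds a variable with the largest score. The gCGA and FR add a variable that improves the likelihood at least as much.

The rCGA has one tuning parameter, a batch size $m$ with $2\le m\le p$. It keeps a *credit* $H_{k,j}$ for each variable. Starting from $J_0=\emptyset$ and $H_{0,j}=0$, round $k$ has three steps.

1. **Draw.** Sample $I_1,\dots,I_m$ independently from the distribution $\pi_{k,j}\propto m^{H_{k-1,j}/2}$ on $\{1,\dots,p\}$. Independently, draw $\nu$ uniformly from $\{0,\dots,m-1\}$.
2. **Scan.** Fit the model $\mathcal C_k=J_{k-1}\cup\{I_1,\dots,I_\nu\}$. Compute $u_{k,j}=u_j(\mathcal C_k)$ for all $j$, and let $\hat j_k$ maximize it.
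3. **Update.** Set $J_k=J_{k-1}\cup\{I_1,\dots,I_m,\hat j_k\}$ and, with $0/0=0$,
$$
H_{k,j}=H_{k-1,j}+\frac{u_{k,j}}{r_k},\qquad r_k=\Big(\max_ju_{k,j}^2+m\sum_j\pi_{k,j}u_{k,j}^2\Big)^{1/2}. \tag{2.1}
$$

As in the CGA, each round requires one fit and one gradient. The gCGA choice given $\mathcal C_k$ can replace $\hat j_k$ without affecting any result.

### 2.2. Convergence analysis of the rCGA

We use the following assumptions.

**(A1)** $\|\beta^*\|_1\le b_0$.

**(A2)** $\max_j|Z_j|\le\eta$ almost surely. Without loss of generality, $\eta b_0\ge1$.

**(A3)** $P\{Y(\tau)=1\}\ge\rho>0$.

**(A4)** $p\ge n$, and $\log p=O(n^\kappa)$ for some $0<\kappa<1$.

**(A5)** For some $\delta_0,\bar D>0$, $\lambda_{\min}[\nabla^2_{JJ}l(\beta^*)]\ge\delta_0$ whenever $|J|\le D_n=\lceil\bar D(n/\log p)^{1/2}\rceil$.

**(A6)** $\min_{j\in\mathcal N}|\beta_j^*|\ge c_0n^{-\theta}$, for some $c_0>0$ and $0<\theta<(1-\kappa)/4$.

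When $p\ge n$ and $\theta>0$, these follow from LCI's conditions (C1)–(C5) and (C7). In particular, (A5) follows from their (C5) by (S.5) below, and (A6) is their (2.5). We do not need their interiority condition on $\beta_J$, or their condition (C6). Assumptions (A1) and (A6) give $|\mathcal N|=O(n^\theta)$.

**Theorem 1.** *Assume* (A1)–(A4), *and put*
$$
\psi(K,m)=\min\Big\{\frac1K,\ \frac{(\log p/\log m)^2}{K^3}+\frac1{mK}\Big\}.
$$
*For every sample, with probability at least $1-e^{-K/8}$ over the draws of the rCGA,*
$$
l_n(\hat\beta_{J_K})-l_n(\beta^*)\le C\eta^2b_0^2\,\psi(K,m), \tag{2.2}
$$
*where $C$ is an absolute constant. If $K\to\infty$, then*
$$
l(\hat\beta_{J_K})-l(\beta^*)=O_p\big\{\psi(K,m)+(\log p/n)^{1/2}\big\}. \tag{2.3}
$$

Theorem 1 requires only weak sparsity. LCI reach the error $(\log p/n)^{1/2}$ after order $(n/\log p)^{1/2}$ rounds. For polynomial $p$, the rCGA with $m\asymp(n/\log p)^{1/3}$ reaches it after order $(n/\log p)^{1/6}$ rounds, with the same order of model size.

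The intuition for the rate is as follows. Once a sample from $\pi_k$ has been fitted, typical variables under $\pi_k$ have small scores. The total weight therefore grows slowly, and no variable can collect much credit. However, the missing relevant variables must keep scoring while the fit is poor. The two facts are compatible only if the normalizers $r_k$ are large, and large normalizers tend to come with large gains in likelihood.

## 3. The Number of Rounds Needed for Sure Screening

### 3.1. Sure screening and selection consistency

Define
$$
R_n=\min\{n^\theta,(n^\theta\ell_n^2)^{1/3}\}.
$$

**Theorem 2.** *Assume* (A1)–(A6). *There is a constant $C_1$, depending only on the constants in these assumptions, such that the following hold.*

*(i) With probability tending to one, the CGA, the gCGA and FR include $\mathcal N$ within $\lceil C_1n^\theta\rceil$ rounds.*

*(ii) The rCGA with $m=\lceil n^{2\theta/3}\rceil$ and $K=\lceil C_1R_n\rceil$ satisfies $P(\mathcal N\subseteq J_K)\to1$.*

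*Both statements, as well as* (2.2), *remain true when $l_n$ is replaced by $l$ throughout.*

Part (ii) is the main upper bound. Part (i) is in the spirit of the nearly linear iteration counts of Zhang (2011) and Somani et al. (2018). We include it to complete the deterministic case.

The irrelevant variables in $J_K$ can be removed without another scan, using the trimming step of Ing and Lai (2011) and LCI. Let $\mathrm{HDIC}(J)=l_n(\hat\beta_J)+|J|w_n\log p/n$, and
$$
\hat{\mathcal N}=\{j\in J_K:\mathrm{HDIC}(J_K-\{j\})>\mathrm{HDIC}(J_K)\}.
$$

**Corollary 1.** *In the setting of Theorem* 2(ii), *suppose that $w_n(\log p/n)^{1/2}\to\infty$ and $w_n=o(n^{1-2\theta}/\log p)$. Then $P(\hat{\mathcal N}=\mathcal N)\to1$.*

Such a $w_n$ exists by (A4) and (A6). It is larger than the penalty used by LCI.

### 3.2. Matching lower bounds

We give the competing procedures all the information that conditional screening could provide. The *exact scan* at $\mathcal C$ is the list of the joint distributions of
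$$
(X,\delta,Z_{\mathcal C},Z_j),\qquad j=1,\dots,p.
$$
A *$K$-round procedure* chooses sets $\mathcal C_1,\dots,\mathcal C_{K+1}$, each of size at most $n$, and outputs $\mathcal C_{K+1}$. Each $\mathcal C_k$ is an arbitrary function of the exact scans at the earlier sets. A *randomized* procedure may also use a random seed. The sets need not be nested.

An exact scan determines every population conditional utility, including gradients, likelihood gains and model-free measures of conditional dependence. It also determines every penalized population fit within $\mathcal C$. Hence the definition covers the population versions of SIS, conditional SIS, ISIS, FR, the CGA, the gCGA and the rCGA.

**Theorem 3.** *Let $p\ge n^2$ satisfy* (A4), *and let $\bar s\to\infty$ with $\bar s=o(n^{1/2})$. For all large $n$, there is a family of Cox models with*
$$
\|\beta^*\|_1=1,\qquad \min_{j\in\mathcal N}|\beta^*_j|\ge1/\bar s,\qquad \max_j|Z_j|\le3,\qquad \operatorname{cov}(Z)\succeq I_p,
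$$
*that satisfies* (A1)–(A3) *and* (A5) *with absolute constants and has the following properties. Here $c>0$ is an absolute constant.*

*(i) For every deterministic procedure with $K\le c\bar s$, there is a model in the family for which the output contains no relevant variable.*

*(ii) For every randomized procedure with $K\le c\min\{\bar s,(\bar s\ell_n^2)^{1/3}\}$, there is a model in the family for which, with probability at least $1-\bar sn^{-1/2}$, the output misses at least half of the relevant variables.*

*In both cases, such an output satisfies $l(\beta_{\mathcal C_{K+1}})-l(\beta^*)\ge c/\bar s$. If $\bar s=n^\theta$ with $0<\theta<(1-\kappa)/4$, the models also satisfy* (A6) *and LCI's conditions* (C1)–(C5) *and* (C7).

With $\bar s=n^\theta$, Theorems 2 and 3 give the table in Section 1. In particular, randomization improves the order of the number of rounds if and only if $\ell_n=o(n^\theta)$.

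Other choices of $\bar s$ show that Theorem 1 is sharp. Let $K\to\infty$ with $\max\{K,K^3/\ell_n^2\}=o(n^{1/2})$. Taking $\bar s$ to be a large multiple of this maximum shows that the best worst-case approximation error after $K$ rounds has order $\min\{K^{-1},\ell_n^2K^{-3}\}$. The rCGA attains it with $m=\lfloor n/K\rfloor-1$. Taking $\bar s$ to be a large multiple of $K$ shows that no deterministic procedure improves on the order $K^{-1}$ in LCI's (2.7).

Theorem 3 has two limits. First, it does not cover methods that use the joint behavior of all $p$ covariates at once, such as a full LASSO fit. Second, it concerns exact scans. It therefore applies to any procedure that is guaranteed to succeed whenever its utilities are close to their population values. It does not exclude a procedure that benefits from sampling noise, for instance as a means of breaking ties at random.

## 4. Conclusion

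Under a minimum eigenvalue condition, the hiding of signals seen in LCI's three-variable example can persist for polynomially many rounds. When $p\ge n^2$ is polynomial in $n$, order $n^\theta$ signals can stay hidden for order $n^\theta$ rounds from a deterministic procedure, and for order $n^{\theta/3}$ rounds from a randomized one. Neither order can be increased. For larger $p$, the randomized count grows by the factor $(\log p/\log n)^{2/3}$ until it meets the deterministic count.

These are worst-case results, and we have not tried to optimize the constants. The finite-sample performance of the rCGA remains to be studied.

## Supplementary Material

### S1. Analysis of the algorithm for a fixed loss

In this section, $f$ is either $l$, or $l_n$ with the sample held fixed. Scores are computed from $f$, and probabilities refer to the draws of the algorithm.

The quadratic form $v'\nabla^2f(\beta)v$ is an integral over $t$, against a measure of mass at most one, of the variance of $Z'v$ under the population or sample distribution tilted by $Y(t)e^{Z'\beta}$. Thus $f$ is convex, and (A2) gives
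$$
\|\nabla f(\beta)\|_\infty\le2\eta,\qquad v'\nabla^2f(\beta)v\le\eta^2\|v\|_1^2. \tag{S.1}
$$
Write
$$
\mathcal E(J)=\min_{\mathcal B_J}f-f(\beta^*),\qquad A(J)=\sum_{j\notin J}|\beta_j^*|,\qquad \Delta_k=\mathcal E(J_{k-1})-\mathcal E(J_k).
$$
The excess loss $\mathcal E(J)$ is nonincreasing in $J$, and $\mathcal E(\emptyset)\le2\eta b_0$. The first lemma is a version of the standard inequalities for fully corrective greedy methods (Shalev-Shwartz, Srebro and Zhang (2010)).

**Lemma 1.** *For all $J$ and $j$,*

*(a) $\mathcal E(J)-\mathcal E(J\cup\{j\})\ge u_j^2(J)/(8\eta^2)$;*

*(b) $\mathcal E(J)\le\sum_{i\notin J}|\beta_i^*|u_i(J)$.*

*Proof.* Let $\beta$ be the minimizer over $\mathcal B_J$, and put $g=\nabla f(\beta)$. First-order optimality gives $g'\beta=\min_{v\in\mathcal B_J}g'v=-b_0\sigma(J)$.

For (a), suppose that $u_j>0$. Let $v$ have $j$th entry $-b_0\operatorname{sgn}(g_j)$ and all other entries zero. Then $g'(v-\beta)=-b_0u_j$ and $\|v-\beta\|_1\le2b_0$. By (S.1),
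$$
f(\beta+x(v-\beta))\le f(\beta)-xb_0u_j+2x^2\eta^2b_0^2.
$$
Take $x=u_j/(4\eta^2b_0)$, which is at most one because $u_j\le2\eta$ and $\eta b_0\ge1$.

For (b), convexity gives
$$
\mathcal E(J)\le g'(\beta-\beta^*)\le-b_0\sigma(J)+\sum_i|\beta_i^*|\{u_i(J)+\sigma(J)\}.
$$
Now use (A1), and the fact that $u_i(J)=0$ for $i\in J$. ∎

**Lemma 2.** *For every realization and every $j$,*
$$
H_{K,j}\le\Lambda:=\frac{2\log p}{\log m}+\frac{2K}{\sqrt m}.
$$

*Proof.* Put $\gamma=(\log m)/2$, $\Phi_k=\sum_je^{\gamma H_{k,j}}$ and $h_j=u_{k,j}/r_k$. By (2.1), $0\le h_j\le1$ and $\sum_j\pi_{k,j}h_j^2\le1/m$. Hence $\sum_j\pi_{k,j}h_j\le m^{-1/2}$.

The exponential series gives $e^{\gamma h}\le1+\gamma h+\gamma e^\gamma h^2$ for $h\in[0,1]$. Since $e^\gamma=\sqrt m$,
$$
\Phi_k/\Phi_{k-1}=\sum_j\pi_{k,j}e^{\gamma h_j}\le1+2\gamma/\sqrt m.
$$
Therefore $\gamma H_{K,j}\le\log\Phi_K\le\log p+2\gamma K/\sqrt m$. ∎

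**Lemma 3.** *Condition on the first $k-1$ rounds. For any $x>0$ determined by those rounds,*
$$
P(8\eta^2\Delta_k\ge x\ \text{ or }\ r_k^2\le5x)\ge1/2.
$$

*Proof.* For $0\le i<m$, let $J^i=J_{k-1}\cup\{I_1,\dots,I_i\}$, and define
$$
\xi_i=u^2_{I_{i+1}}(J^i),\qquad V_i=\sum_j\pi_{k,j}u_j^2(J^i)=E(\xi_i\mid I_1,\dots,I_i).
$$
Let $\chi_i$ be the indicator that $\max_ju_j^2(J^i)<x$ and $\sum_{i'<i}\xi_{i'}<x$. It is a function of $I_1,\dots,I_i$. Considering the last $i$ with $\chi_i=1$ shows that $\sum_i\chi_i\xi_i\le2x$. Since $\nu$ is uniform and independent of the draws,
$$
E(m\chi_\nu V_\nu)=\sum_iE(\chi_iV_i)=E\sum_i\chi_i\xi_i\le2x.
$$

Apply Lemma 1(a) first to the successive draws, and then to the addition of $\hat j_k$ to $\mathcal C_k=J^\nu$. This gives
$$
\sum_i\xi_i\le8\eta^2\Delta_k,\qquad \max_ju_j^2(J^\nu)\le8\eta^2\Delta_k.
$$
If $8\eta^2\Delta_k<x$, then $\chi_\nu=1$ and $r_k^2<x+m\chi_\nu V_\nu$. If also $r_k^2>5x$, then $m\chi_\nu V_\nu>4x$. By Markov's inequality, this has probability at most $1/2$. ∎

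**Proposition 1.** *Let $\epsilon>0$, $\epsilon_i=2^i\epsilon$ and $\mathcal I=\{i\ge0:\epsilon_i<2\eta b_0\}$. Let $a_i>0$ be such that $A(J)\le a_i$ whenever $|J|\le(m+1)K$ and $\mathcal E(J)\le2\epsilon_i$.*

*(a) If $K>\sum_{i\in\mathcal I}(1+8\eta^2a_i^2/\epsilon_i)$, then $\mathcal E(J_K)\le\epsilon$. This also holds for the CGA, the gCGA and FR, with $m=0$ and $\mathcal C_k=J_{k-1}$.*

*(b) If $K>4\sum_{i\in\mathcal I}\{1+11(\eta^2\Lambda^2a_i^2/\epsilon_i)^{1/3}\}$, then $P\{\mathcal E(J_K)>\epsilon\}\le e^{-K/8}$.*

*Proof.* Say that round $k\le K$ has *level* $i\ge0$ if $\epsilon_i<\mathcal E(J_{k-1})\le2\epsilon_i$. Rounds of the same level are consecutive. If $\mathcal E(J_K)>\epsilon$, then every round has a level in $\mathcal I$.

Let $\mathcal R_i$ consist of all rounds of level $i$ except the last. Let $J$ be the selected set at the start of the first round of level $i$, so that $A(J)\le a_i$. For $k\in\mathcal R_i$, we have $J\subseteq\mathcal C_k\subseteq J_k$ and $\mathcal E(J_k)>\epsilon_i$. Telescoping and Lemma 1(b) give
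$$
\sum_{k\in\mathcal R_i}\Delta_k\le\epsilon_i,\qquad\text{and}\qquad \epsilon_i<\sum_{j\notin J}|\beta_j^*|u_{k,j}\quad\text{for }k\in\mathcal R_i. \tag{S.2}
$$

For (a), the second inequality gives $\max_ju_{k,j}\ge\epsilon_i/a_i$. By Lemma 1(a), $\Delta_k\ge\epsilon_i^2/(8\eta^2a_i^2)$, and so $|\mathcal R_i|\le8\eta^2a_i^2/\epsilon_i$. If $\mathcal E(J_K)>\epsilon$, summing over levels contradicts the assumption on $K$.

For (b), divide the second inequality in (S.2) by $r_k$, sum over $k$, and apply Lemma 2. This yields
$$
\sum_{k\in\mathcal R_i}r_k^{-1}\le\Lambda a_i/\epsilon_i. \tag{S.3}
$$
Put $x_i=\{\eta^2\epsilon_i^2/(\Lambda a_i)\}^{2/3}$. Call a round of level $i$ *good* if $8\eta^2\Delta_k\ge x_i$ or $r_k^2\le5x_i$. Call a round with no level good as well. By (S.2) and (S.3), the number of good rounds of level $i$ is at most
$$
1+\frac{8\eta^2\epsilon_i}{x_i}+\frac{\Lambda a_i\sqrt{5x_i}}{\epsilon_i}\le1+11\Big(\frac{\eta^2\Lambda^2a_i^2}{\epsilon_i}\Big)^{1/3}.
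$$
Thus $\mathcal E(J_K)>\epsilon$ implies that fewer than $K/4$ rounds are good. By Lemma 3, each round is good with conditional probability at least $1/2$. The Azuma–Hoeffding inequality for increments with range one bounds the probability of this event by $\exp\{-2(K/4)^2/K\}=e^{-K/8}$. ∎

### S2. Proofs of Theorems 1 and 2 and Corollary 1

The next lemma is of a standard type; compare Kong and Nan (2014).

**Lemma 4.** *Under* (A2)–(A4),
$$
\zeta_n:=\sup_{\beta\in\mathcal B}|l_n(\beta)-l(\beta)|=O_p\{(\log p/n)^{1/2}\}. \tag{S.4}
$$

*Proof.* The linear terms differ by at most $b_0\|(E_n-E)\{N(\tau)Z\}\|_\infty$. This has the stated order by Hoeffding's inequality and a union bound.

Next, let $U=\sup_{\beta\in\mathcal B,\,t\le\tau}|S^{(0)}-s^{(0)}|$. Index the subjects by $i$, and let $\omega_i$ be independent random signs. Symmetrization gives $EU\le2E\sup_tU_t$, where
$$
U_t=\sup_{\beta\in\mathcal B}\Big|n^{-1}\sum_i\omega_iY_i(t)e^{Z_i'\beta}\Big|.
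$$
Condition on the data, so that there are at most $n+1$ distinct variables $U_t$.

We use the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). It states that if each $\varphi_i$ is $c$-Lipschitz with $\varphi_i(0)=0$, then $E\sup_z|\sum_i\omega_i\varphi_i(z_i)|\le2cE\sup_z|\sum_i\omega_iz_i|$, for suprema over any bounded set. With $\varphi_i(z)=Y_i(t)(e^z-1)$ on $[-\eta b_0,\eta b_0]$, it gives
$$
E_\omega U_t\le n^{-1/2}+2e^{\eta b_0}b_0E_\omega\Big\|n^{-1}\sum_i\omega_iZ_i\Big\|_\infty\le C(\log p/n)^{1/2}.
$$
Changing one sign changes $U_t$ by at most $2e^{\eta b_0}/n$. By the bounded differences inequality, maximizing over $t$ adds at most $C(\log n/n)^{1/2}$ to this mean. Hence $U=O_p\{(\log p/n)^{1/2}\}=o_p(1)$. Since $s^{(0)}\ge\rho e^{-\eta b_0}$, the same rate holds uniformly for $\log S^{(0)}-\log s^{(0)}$.

Finally, $\log s^{(0)}(\beta,\cdot)$ is monotone and uniformly bounded. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give
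$$
\sup_{\beta\in\mathcal B}\Big|\int_0^\tau\log s^{(0)}(\beta,t)\,d(E_n-E)N(t)\Big|\le C\sup_t|(E_n-E)N(t)|=O_p(n^{-1/2}).\qquad∎
$$

**Proof of Theorem 1.** Apply Proposition 1 with $a_i=b_0$. For $i\in\mathcal I$, we have $\epsilon_i<2\eta^2b_0^2$, and $\Lambda\ge2$ because $m\le p$. The terms equal to one can therefore be absorbed in the other terms. Summing the geometric series bounds the thresholds in (a) and (b) by
$$
20\eta^2b_0^2/\epsilon\qquad\text{and}\qquad240(\eta^2b_0^2\Lambda^2/\epsilon)^{1/3},
$$
respectively. We may thus take $\epsilon=C\eta^2b_0^2\min\{K^{-1},\Lambda^2K^{-3}\}$. Since $\Lambda^2\le8(\log p/\log m)^2+8K^2/m$, this proves (2.2). Lemma 4 then gives (2.3). ∎

**Proof of Theorem 2.** The tilted distributions at $\beta,\tilde\beta\in\mathcal B$ have density ratio at least $e^{-4\eta b_0}$. Because a variance is the minimum of the second moments about constants,
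$$
\nabla^2l(\beta)\succeq e^{-4\eta b_0}\nabla^2l(\tilde\beta). \tag{S.5}
$$
Put $c_1=\delta_0e^{-4\eta b_0}/2$ and $b=c_0n^{-\theta}$. Every $J$ with $|J|\le(m+1)K$ has $|J\cup\mathcal N|=O(n^{5\theta/3})$, which is at most $D_n$ for large $n$. For such $J$ and all $\beta\in\mathcal B_J$, Taylor's formula, (A5) and (S.5) give
$$
l(\beta)-l(\beta^*)\ge c_1\|\beta-\beta^*\|_2^2\ge c_1bA(J). \tag{S.6}
$$

By Lemma 4, (A4) and (A6), the event $\zeta_n\le c_1b^2/4$ has probability tending to one. Fix a sample in this event; for $f=l$, no such restriction is needed. If $\mathcal N\not\subseteq J$, then $A(J)\ge b$, and so
$$
\mathcal E(J)\ge c_1bA(J)-c_1b^2/2\ge c_1bA(J)/2\ge c_1b^2/2. \tag{S.7}
$$
Take $\epsilon=c_1b^2/4$. By (S.7), $\mathcal E(J_K)\le\epsilon$ implies $\mathcal N\subseteq J_K$. Moreover, Proposition 1 applies with
$$
a_i=\min\{b_0,\,4\epsilon_i/(c_1b)\}.
$$

The sequence $a_i^2/\epsilon_i=\min\{b_0^2/\epsilon_i,\,16\epsilon_i/(c_1b)^2\}$ is at most $4b_0/(c_1b)$, and it decays geometrically on both sides of its maximum. Also, $|\mathcal I|=O(\log n)$. The thresholds in Proposition 1(a) and (b) are therefore at most $Cn^\theta$ and $C(\Lambda^2n^\theta)^{1/3}$, respectively. The first bound proves (i), and it proves (ii) when $R_n=n^\theta$.

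In the remaining case, $K\ge C_1(n^\theta\ell_n^2)^{1/3}\ge C_1n^{\theta/3}$. The choice of $m$ gives $\Lambda\le3\ell_n/\theta+2Kn^{-\theta/3}$. Hence the second threshold is at most
$$
C\{(n^\theta\ell_n^2)^{1/3}+K^{2/3}n^{\theta/9}\}\le C(C_1^{-1}+C_1^{-1/3})K.
$$
This is less than $K$ when $C_1$ is large. Since $K\to\infty$, Proposition 1(b) completes the proof. ∎

**Proof of Corollary 1.** Work on the event that $\mathcal N\subseteq J_K$ and $\zeta_n\le c_1b^2/4$. Every $J\supseteq\mathcal N$ satisfies $-2\zeta_n\le\mathcal E(J)\le0$, because $\beta^*$ minimizes $l$. Deleting an irrelevant variable from $J_K$ therefore raises the fitted loss by at most $2\zeta_n=o_p(w_n\log p/n)$. By (S.7), deleting a relevant variable raises it by at least $c_1b^2/2$, which exceeds $w_n\log p/n$ for large $n$. ∎

### S3. Proof of Theorem 3

**The models.** Fix integers $d,L\ge1$, and put $q=2d^2L$ and $s=dq$. Choose disjoint *classes* $G_{a,i}\subseteq\{1,\dots,p\}$, for $1\le a\le d$ and $1\le i\le L$. Their sizes are even and at least $q$, and $|G_{a,L}|=q$. The union of the classes with a given $a$ is *layer* $a$. The classes $G_{a,L}$ will be relevant, and the others are decoys.

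Take the following mutually independent ingredients.

- The *factors* are random signs $F_0$ and $F_{a,i}$, for $(a,i)\ne(d,L)$. Write $F_a=F_{a,L}$ for $1\le a<d$.
- Each class $G$ has a vector $(W_j)_{j\in G}$, uniform over the sign vectors that sum to zero.
- The last class $G_{d,L}$ has a second such vector $(\tilde W_j)$.

Define
$$
Z_j=\begin{cases}F_{a-1}-F_{a,i}+W_j,& j\in G_{a,i},\ (a,i)\ne(d,L),\\ F_{d-1}-\tilde W_j+W_j,& j\in G_{d,L}.\end{cases}
$$
Every other $Z_j$ is a *noise variable*, equal to the sum of three independent signs of its own.

Set $\beta_j^*=1/s$ on $\mathcal N=\bigcup_aG_{a,L}$, and $\beta_j^*=0$ elsewhere. The linear predictor telescopes to
$$
Z'\beta^*=F_0/d.
$$
Given all the ingredients, let $T$ have constant hazard $\lambda_0e^{F_0/d}$, with no censoring. Take $\tau=1$, and choose $\lambda_0$ so that $P(T\ge1)=1/2$. Then $\lambda_0\le e\log2<2$. Assumptions (A1)–(A3) hold with $b_0=2$, $\eta=3$ and $\rho=1/2$.

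We view the classes as the edges of a tree of depth $d$, rooted at $F_0$. The edge $G_{a,i}$ runs from $F_{a-1}$ to $F_{a,i}$, except that $G_{d,L}$ ends at an extra *terminal* vertex. A vector $v\in\mathbb R^p$ defines a flow $x_G=\sum_{j\in G}v_j$ on the edges. The coefficient $y_F$ of a factor $F$ in $Z'v$ is the net outflow at $F$.

**Lemma 5.** *We have $\operatorname{cov}(Z)\succeq I_p$. For an absolute constant $c_2>0$, we also have $\nabla^2l(\beta)\succeq2c_2I_p$ on $\mathcal B$.*

*Proof.* On a decoy edge, $x_{G_{a,i}}=-y_{F_{a,i}}$. On each of the $d$ relevant edges, $x_G$ is the sum of $y_F$ over the factors on the root side of the edge. There are $dL$ factors in all, so the Cauchy–Schwarz inequality gives
$$
\sum_Gx_G^2\le(1+d^2L)\sum_Fy_F^2\le q\sum_Fy_F^2.
$$
Within a class,
$$
\operatorname{var}\Big(\sum_{j\in G}v_jW_j\Big)=\frac{|G|}{|G|-1}\Big(\sum_{j\in G}v_j^2-\frac{x_G^2}{|G|}\Big)\ge\sum_{j\in G}v_j^2-\frac{x_G^2}q.
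$$
By independence,
$$
\operatorname{var}(Z'v)\ge\sum_Fy_F^2+\|v\|_2^2-q^{-1}\sum_Gx_G^2\ge\|v\|_2^2.
$$
For $\beta\in\mathcal B$ and $t\le1$, the tilted distribution of $Z$ has density $P(T\ge t\mid Z)e^{Z'\beta}/s^{(0)}(\beta,t)\ge e^{-2e-12}$ with respect to the distribution of $Z$. Since $EN(1)=1/2$, the second claim follows. ∎

Lemma 5 proves (A5). It also shows that, for every $J$,
$$
l(\beta_J)-l(\beta^*)\ge c_2A(J)/s. \tag{S.8}
$$
The next lemma is needed only to verify LCI's stronger conditions.

**Lemma 6.** *For every $J$, $\|\beta_J\|_1\le1$. If $\mathcal N\not\subseteq J$, then $\max_{j\in\mathcal N-J}|\nabla_jl(\beta_J)|\ge c_2/s$.*

*Proof.* The loss $l$ is strictly convex and has a global minimizer. It therefore has a unique unconstrained minimizer $\beta$ among the vectors supported in $J$. By symmetry, $\beta$ vanishes on the noise variables and is constant on each $G\cap J$. Thus $\|\beta\|_1=\sum_G|x_G|$, where $x$ is the flow of $\beta$.

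The outcome depends on the ingredients only through $F_0$. For vectors with the above symmetry, it follows that
$$
l(\beta)=\phi(y_{F_0})+\frac12\sum_{F\ne F_0}\log\cosh y_F+\frac12\sum_{G:\,G\cap J\ne\emptyset}\phi_G(x_G). \tag{S.9}
$$
Here $\phi$ is the population loss for the single covariate $F_0$, which is strictly convex with its minimum at $1/d$. Each $\phi_G$ is the cumulant generating function of the average of $W_j$ over $G\cap J$, with $W_j-\tilde W_j$ in place of $W_j$ for the last class. It is convex and even.

Decompose $x$ into path flows that do not cancel on any edge, each running from a vertex with positive net outflow to one with negative net outflow. Slightly reducing one path flow lowers $|x_G|$ along that path, and moves the net outflows at its two ends toward zero. By (S.9), this strictly lowers $l$ unless the path starts at $F_0$ and $y_{F_0}\le1/d$.

Hence all paths start at $F_0$, and their total flow is at most $1/d$. Each has at most $d$ edges, so $\|\beta\|_1\le1$. In particular, $\beta=\beta_J$. The second claim follows from (S.8) and Lemma 1(b). ∎

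When $s\le n^\theta$, Lemma 6 gives LCI's (C1) and (C7), and Lemma 5 gives their (C5). Their conditions (C2)–(C4) are immediate.

**What a scan reveals.** List the classes in lexicographic order as $G_1,\dots,G_{dL}$, so that the relevant ones are $G_L,G_{2L},\dots,G_{dL}$. For $0\le k<dL$, let the *pool* $P_k$ be the union of $G_{k+1}$ and the later classes in the same layer. Put $\mathcal G_k=(G_1,\dots,G_k,P_k)$. Note that $\mathcal G_k$ determines $\mathcal G_0,\dots,\mathcal G_{k-1}$.

**Lemma 7.** *There is a function $\Psi_k$ such that the exact scan at $\mathcal C$ equals $\Psi_k(\mathcal C,\mathcal G_k)$ whenever $\mathcal C$ meets no class beyond $G_k$.*

*Proof.* Let $a$ be the layer of $G_{k+1}$, and put $\mathcal D=\mathcal C\cup G_1\cup\dots\cup G_k$. The members of $\mathcal D$ outside these $k$ classes are noise variables. Therefore $\mathcal C$ and $\mathcal G_k$ determine the joint distribution of $(X,\delta,Z_{\mathcal D},F_{a-1})$.

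If $j\in P_k$, then $Z_j$ is $F_{a-1}$ plus two independent signs that are independent of this vector. If $j\notin\mathcal D\cup P_k$, then $j$ is a noise variable or lies in a later layer. In both cases, $Z_j$ is a sum of three independent signs that are independent of this vector. ∎

We define $\Psi_k$ arbitrarily at its other arguments. Likewise, we extend each procedure arbitrarily to sequences of answers that no model produces.

**Proof of Theorem 3(i).** Take $d=1$ and $L=\lfloor\bar s/2\rfloor$, so that $s=q=2L\le\bar s$. Give each decoy class size $2n$. Let $P_0$ consist of the first $2n(L-1)+q$ indices, which is possible because $p\ge n^2$.

Suppose that $K\le L-2$. We choose the classes as the procedure runs. For $k\le K+1$, once the procedure names $\mathcal C_k$, let $G_k$ be any subset of $P_{k-1}$ of size $2n$ that contains $\mathcal C_k\cap P_{k-1}$. Set $P_k=P_{k-1}-G_k$, and answer with $\Psi_k(\mathcal C_k,\mathcal G_k)$. At the end, split the remaining pool arbitrarily into the remaining classes.

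By Lemma 7, every answer is the exact scan of the resulting model. The output $\mathcal C_{K+1}$ is disjoint from $P_{K+1}$, which contains $G_L=\mathcal N$.

**Proof of Theorem 3(ii).** Take
$$
M=\lceil n^{3/2}\rceil,\qquad L=\min\{\lfloor\ell_n/2\rfloor,\lfloor\bar s/2\rfloor\},\qquad d=\lfloor\{\bar s/(2L)\}^{1/3}\rfloor,\qquad |G_{a,i}|=qM^{L-i}.
$$
Then $d,L\ge1$ and $s=2d^3L\le\bar s$. Moreover,
$$
dL/2\ge c\min\{\bar s,(\bar s\ell_n^2)^{1/3}\}.
$$
Each layer has size $Q\le2qM^{L-1}$. For large $n$, $2\bar sM\le n^2$, and hence
$$
MdQ\le2\bar sM^L\le(2\bar sM)^L\le n^{2L}\le p. \tag{S.10}
$$

Place the classes uniformly at random in $\{1,\dots,p\}$, independently of the seed. Let $K\le dL/2$. Consider an auxiliary run of the procedure, with sets $\mathcal C_k'$, in which the $k$th scan is answered by $\Psi_{k-1}(\mathcal C_k',\mathcal G_{k-1})$. Then $\mathcal C_1'$ depends only on the seed, and $\mathcal C_{k+1}'$ depends only on the seed and $\mathcal G_{k-1}$.

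By (S.10), a fixed index belongs to some class with probability $dQ/p\le1/M$. Now let $1\le k\le K$, let $a$ be the layer of $G_k$, and condition on $\mathcal G_{k-1}$. A fixed index $j$ lies in a class beyond $G_k$ with probability at most $1/M$, as the following three cases show.

- If $j\in G_1\cup\dots\cup G_{k-1}$, the probability is zero.
- If $j\in P_{k-1}$, it is at most $1/M$, because successive class sizes in the pool decrease by the factor $M$.
- Otherwise, it is $(d-a)Q/(p-aQ)\le dQ/p\le1/M$.

By a union bound, with probability at least $1-(K+1)n/M\ge1-\bar sn^{-1/2}$, the set $\mathcal C_1'$ meets no class and, for each $1\le k\le K$, the set $\mathcal C_{k+1}'$ meets no class beyond $G_k$. On this event, Lemma 7 and induction show that the auxiliary run coincides with the true run. Since $K\le dL/2$, the output misses $G_{aL}$ for every $a>d/2$. It therefore misses at least half of $\mathcal N$. Averaging over the placements gives one fixed model with the same probability bound.

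In both parts, $A(\mathcal C_{K+1})\ge1/2$ and $s\le\bar s$. The bound on the excess loss follows from (S.8). ∎
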